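\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\M}{\mathcal{M}}
\newcommand{\BM}{\mathcal{BM}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\inc}{\op{inc}\;}
\newcommand{\dec}{\op{dec}\;}
\newcommand{\Rep}{\op{Rep}}
\newcommand{\acq}{\mathit{acq}}
\newcommand{\rel}{\mathit{rel}}
\newcommand{\putw}{\mathit{put}}
\newcommand{\getw}{\mathit{get}}
\newcommand{\done}{\mathit{done}}

\begin{document}

\title{CARET analysis of multithreaded programs with contextual locks
is 3EXPSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{CARET analysis with contextual locks}
\institute{}
\maketitle

\begin{abstract}
Dynamic Pushdown Networks (DPNs) model recursive programs that create threads.
Nguyen and Touili showed that DPNs with nested locks can be checked against
single-indexed CARET formulas. We determine the cost of replacing nested locking
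by contextual locking, in which a procedure releases exactly the locks it has
acquired, in any order. Locks are non-reentrant, and every thread takes
infinitely many steps. Although control-point reachability is only
PSPACE-complete under this discipline, we show that model checking is
3EXPSPACE-complete, and 2EXPSPACE-complete for a suitable fixed formula. For
threads without procedure calls, both bounds drop by one exponential. The lower
bounds need only LTL and three locks, and no lock is held at a call or a return.
The 3EXPSPACE lower bound holds for one fixed network.
\end{abstract}

\section{Introduction}

A Dynamic Pushdown Network (DPN) \cite{BMT05} describes a program whose threads
call recursive procedures and start further threads. The logic CARET
\cite{AEM04} adds to LTL operators that follow calls and returns. A
single-indexed formula gives one CARET formula for each kind of thread, and asks
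for a run in which all threads satisfy their formulas. Nguyen and Touili
\cite{NT17} proved that this question is decidable for DPNs. They extended the
result to threads that use nested locks, by translating the locks away. Some
discipline is necessary, because unrestricted locks make reachability
undecidable \cite{KIG05}.

For a logic of calls and returns, a natural alternative to nesting is
\emph{contextual locking} \cite{BCMV13}. A procedure may take and release locks
in any order. It must, however, keep the locks of its caller and release its own
before it returns. Control-point reachability for such DPNs is PSPACE-complete
\cite{LMSW13}, and LTL model checking is already EXPTIME-complete for one
pushdown system \cite{BEM97}. One could therefore hope to extend the results of
\cite{NT17} to contextual locking at little cost.

We show that the cost is very high, and we determine it exactly. Single-indexed
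CARET model checking is complete for the following classes.
\begin{center}
\begin{tabular}{l|c|c}
 & \;fixed formula\; & \;formula in the input\;\\ \hline
contextual locking & 2EXPSPACE & 3EXPSPACE\\
no calls, arbitrary locking\; & EXPSPACE & 2EXPSPACE
\end{tabular}
\end{center}
All four lower bounds use three locks and LTL. In the left column, the formula
only says that every thread finishes. In the right column, the network can be
fixed.

The main difficulty is that a thread can influence another only by blocking it.
Deleting a thread from a run leaves the steps of the others executable. So a
thread that sends a message through locks never learns whether anyone received
it. If an address is sent bit by bit, a receiver may skip bits and combine parts
of different addresses, and the sender cannot object. We overcome this in two
steps. First, we simulate a counter program backwards in time, so that a
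decrement becomes the creation of a thread that must finish. Second, we prove
that combining addresses is useless when counters are accessed in stack order
(Lemma~\ref{lem:stack}), and we arrange Lipton's construction to respect this
order.

\medskip\noindent
\textbf{Related work.}
Single-indexed LTL and CARET for DPNs with nested locks are treated in
\cite{ST16} and \cite{NT17}. Without locks, the logic NTL, which subsumes
single-indexed LTL, can be checked in time exponential in the formula and
polynomial in the network \cite{LMOG24}. Regular properties of systems with
nested, dynamically created locks have an EXPTIME-complete verification problem
\cite{MMW23}. These algorithms do not cover contextual locking.

Contextual locking is studied for two threads in \cite{BCMV13}. The closest work
to ours is that of Lammich, M\"uller-Olm, Seidl and Wenner \cite{LMSW13}. Besides
the PSPACE result above, they prove that reachability of a regular set of
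configurations is decidable. Our construction shows that this problem is
2EXPSPACE-hard. For model checking under contextual locking, we know of no
earlier lower bound beyond the PSPACE and EXPTIME bounds already mentioned. Our
upper bound adapts their idea of bounding the recursion depth, and then applies
Rackoff's theorem \cite{Rac78}.

Counting by repeated squaring is due to Lipton \cite{Lip76}. Demri, Figueira and
Praveen \cite{DFP16} applied it to chains of counters accessed through a pointer,
and our array programs are a variant of these. Baumann, Majumdar, Thinniyam and
Zetzsche \cite{BMTZ20} gave a recursive version and stored counter addresses on
the stacks of threads, to prove 2EXPSPACE-hardness of context-bounded
reachability. Their threads share a global state, which ensures that one thread
handles a whole address. Our model has no such mechanism, and
Lemma~\ref{lem:stack} takes its place. Communication by chaining locks comes from
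\cite{KIG05}, and two threads rotating through three locks appear in
\cite[Example~2.3]{BCMV13}.

\section{The Logic CARET}

We use CARET \cite{AEM04} with the conventions of \cite{NT17}. Let $AP$ be a
finite set of atomic propositions. Formulas are interpreted on infinite words
over $2^{AP}\times\{call,ret,int\}$. A position has up to three successors.
\begin{itemize}
\item The \emph{global} successor ($g$) is the next position.
\item The \emph{abstract} successor ($a$) of an $int$ position is the next
position. That of a $call$ is the position after the matching $ret$, if there is
one. A $ret$ has none.
\item The \emph{caller} successor ($c$) is the innermost pending call, if any.
\end{itemize}
With $e\in AP\cup\{call,ret,int\}$ and $b\in\{g,a,c\}$, the formulas are
\[
\psi ::= e \mid \neg\psi \mid \psi\vee\psi \mid X^b\psi \mid \psi\,U^b\,\psi .
\]
The formula $X^b\psi$ holds if the $b$-successor exists and satisfies $\psi$. The
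operator $U^b$ is the usual until along the path of $b$-successors. We write
$F^g\psi$ for $\mathit{true}\,U^g\,\psi$ and $G^g\psi$ for $\neg F^g\neg\psi$.
LTL is the fragment with $b=g$.

\section{Dynamic Pushdown Networks with Locks (L-DPNs)}

\subsection{Definitions}

\begin{definition}
An L-DPN $\M$ consists of a finite set $\mathbb{L}$ of locks and processes
$\mathcal{P}_i=(P_i,\Gamma_i,\Delta_i)$, $1\le i\le K$. The $P_i$ are disjoint
finite sets of control locations, $\Gamma_i$ is a finite stack alphabet, and
$\Delta_i$ is a finite set of rules of the forms
\begin{itemize}
\item $(r_1)$\quad $p\gamma\xrightarrow{(a,call)}p'\gamma_1\gamma_2\vartriangleright d$,
\item $(r_2)$\quad $p\gamma\xrightarrow{(a,ret)}p'\epsilon\vartriangleright d$,
\item $(r_3)$\quad $p\gamma\xrightarrow{(a,int)}p'\gamma_1\vartriangleright d$,
\end{itemize}
where $a\in\{\tau\}\cup\{\acq(l),\rel(l)\mid l\in\mathbb{L}\}$ and
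$d\in\{\Box\}\cup\bigcup_j P_j\times\Gamma_j$.
\end{definition}

As in \cite{LMOG24}, internal rules preserve the stack height and instances start
with one stack symbol. The model of \cite{NT17} is more liberal on both points,
so our lower bounds apply to it too.

A \emph{local configuration} $(p\omega,L)$ of an instance consists of a control
location, a stack and a set of held locks. A rule rewrites the \emph{head}
$p\gamma$, that is, the location and the top symbol. The action $\acq(l)$
requires $l\notin L$ and adds $l$. The action $\rel(l)$ requires $l\in L$ and
removes it. If $d\neq\Box$, the step spawns a new instance in $(d,\emptyset)$. An
instance is \emph{idle} if it holds no lock, and \emph{busy} otherwise.

A \emph{global configuration} is a finite multiset of local configurations with
pairwise disjoint lock sets. An initial one is nonempty and has only elements
$(p\gamma,\emptyset)$. An \emph{execution} is a sequence of global
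configurations, each obtained from the previous one by a step of one instance. A
\emph{global run} is an execution in which every instance, initial or spawned,
takes infinitely many steps. These steps form its \emph{local run}. A thread that
has finished is modelled by a $\tau$-loop.

An \emph{invocation} is the sequence of steps of an instance from a call to the
matching return, both included.

\begin{definition}
$\M$ is \emph{contextual} if the following holds in every sequence of local steps
from an initial or spawned configuration. If an invocation starts with lock set
$L$, then the lock set contains $L$ throughout the invocation and equals $L$ at
its end. $\M$ is \emph{call-free} if all its rules have the form $(r_3)$.
\end{definition}

A call-free L-DPN is contextual, however it uses its locks.

\subsection{Single-indexed CARET for L-DPNs}

Control locations are labelled with subsets of $AP$. A local run thus defines a
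word, whose letters consist of the label of the current location and the tag of
the rule applied. A \emph{single-indexed} formula is $f=\bigwedge_{i=1}^K f_i$,
where each $f_i$ is a CARET formula. An initial configuration $\G$ satisfies $f$
if there is a global run from $\G$ in which, for all $i$, every local run of
$\mathcal{P}_i$ satisfies $f_i$.

The \emph{model-checking problem} asks, given $\M$, $\G$ and $f$, whether $\G$
satisfies $f$. We put $\exp_0(y)=y$ and $\exp_{e+1}(y)=2^{\exp_e(y)}$. The class
$e$EXPSPACE contains the problems decidable in space $\exp_e(q)$ for a polynomial
$q$ in the input size. Hardness refers to polynomial-time many-one reductions.

\section{Lower bounds for L-DPNs with three locks}

A \emph{counter machine} is a finite automaton whose transitions increment,
decrement or zero-test one of finitely many nonnegative counters, or read the
next bit of the input. Counters start at $0$. We start from the classical
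simulation of Turing machines.

\begin{proposition}[\cite{FMR68}]\label{prop:cm}
Let $X\subseteq\{0,1\}^*$ be decidable in space $s$, where $s(|x|)\ge|x|$. There
is a counter machine that accepts exactly $X$, and accepts each $x\in X$ with
counters bounded by $2^{O(s(|x|))}$.
\end{proposition}

\subsection{From counter machines to array programs}

An \emph{indexed automaton} is a nondeterministic finite automaton with one
register, its \emph{index}. The index ranges over $\{0,\dots,h-1\}$, where the
\emph{modulus} $h$ is a parameter and not part of the automaton. Transitions may
add or subtract $1$ modulo $h$ ($\op{next}$, $\op{prev}$), test that the index is
zero or nonzero, or read an input bit. A \emph{path} starts in the initial state
with index $0$ and respects the tests. It is \emph{accepting} if it ends in the
final state with index $0$.

\begin{definition}
An \emph{array program} is an indexed automaton with further instructions
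$\inc z$ and $\dec z$, for $z$ in a finite set of arrays. At index $i$ they add
$1$ and $-1$ to the integer \emph{cell} $z[i]$, initially $0$. A path is
\emph{legal} if no cell becomes negative. The program is \emph{stack-like} for
modulus $h$ if, whenever a legal path can be extended (legally or not) by
$\inc z$ or $\dec z$ at index $i$, all cells $z[j]$ with $j<i$ are $0$.
\end{definition}

Let $B_i=2^{2^i}$, and let $\mathcal{C}$ be a counter machine. We build an array
program $\mathcal{A}$ that simulates $\mathcal{C}$ with counters up to $B_{h-1}$.
We follow Lipton \cite{Lip76}, but fill and empty the auxiliary cells at each
use.

\medskip\noindent
\textbf{The procedure $\Rep$.}
Its parameter $\beta$ is an instruction $\inc z$ or $\dec z$. It uses four arrays
$u,u',v,v'$. A \textbf{loop} repeats its body any number of times.
\begin{tabbing}
\qquad\=\qquad\=\qquad\quad\=\kill
\>$\Rep(\beta)$: \textbf{if} the index is $0$ \textbf{then} $\beta;\ \beta$ \textbf{else}\\
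\>\>$\op{prev}$; $\Rep(\inc u)$;\\
\>\>\textbf{loop} \{\>$\dec u$; $\inc u'$; $\Rep(\inc v)$;\\
\>\>\>\textbf{loop} \{ $\dec v$; $\inc v'$; $\op{next}$; $\beta$; $\op{prev}$ \};\\
\>\>\>$\Rep(\dec v')$ \};\\
\>\>$\Rep(\dec u')$; $\op{next}$
\end{tabbing}

\noindent
\textbf{The main program.}
It has arrays $c,c'$ for each counter $c$ of $\mathcal{C}$. It goes to index
$h-1$ by $\op{prev}$ and runs $\Rep(\inc c')$ for each $c$. It then follows
$\mathcal{C}$, replacing
\begin{itemize}
\item an increment of $c$ by $\dec c';\ \inc c$,
\item a decrement of $c$ by $\dec c;\ \inc c'$,
\item a zero test of $c$ by $\Rep(\dec c');\ \Rep(\inc c')$.
\end{itemize}
When $\mathcal{C}$ accepts, it executes $\op{next}$ and accepts.

\medskip\noindent
\textbf{Removing the recursion.}
There are finitely many call sites $s$, each with a fixed parameter $\beta_s$.
Give each an array $r_s$. The call at $s$ executes $\inc r_s$ and jumps to
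$\Rep$. To execute $\beta$, the program chooses $s$ and runs
$\dec r_s;\ \inc r_s;\ \beta_s$. To return, it chooses $s$, runs $\dec r_s$ and
jumps behind $s$. On a legal path, the pending calls were made at the distinct
indices $h-1,h-2,\dots$, and the only nonzero cells of the arrays $r_s$ are their
markers. So only the correct choice of $s$ is ever legal.

\medskip\noindent
\textbf{Separating the parities.}
Finally, replace each array by two, one used at even and one at odd indices. For
even $h$, the finite control can track the parity.

\begin{lemma}\label{lem:lipton}
For every even modulus $h\ge2$, the program $\mathcal{A}$ is stack-like. It has a
legal accepting path reading $x$ iff $\mathcal{C}$ accepts $x$ with counters
bounded by $B_{h-1}$.
\end{lemma}

\begin{proof}
We argue before the separation of parities. Consider a call $\Rep(\beta)$ made at
index $i$ when all cells below $i$ are $0$. We claim that, if it completes
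legally, it executes $\beta$ exactly $B_i$ times at index $i$ and has no other
net effect. We also claim that it can complete legally whenever these $B_i$
executions keep their cell nonnegative.

This is clear for $i=0$. Let $i>0$. By induction, each inner call starts and ends
with all cells below $i-1$ equal to $0$. The first one sets $u[i-1]$ to
$B_{i-1}$. The outer loop runs at most $B_{i-1}$ times because of $\dec u$, and
at least $B_{i-1}$ times because of $\Rep(\dec u')$. Hence $u[i-1]$ and $u'[i-1]$
end at $0$. The same argument applies to each execution of the inner loop. So
$\beta$ runs $B_{i-1}^2=B_i$ times. Conversely, these iteration counts keep all
cells below $i$ nonnegative. This proves both claims.

The main program therefore maintains $c[h-1]+c'[h-1]=B_{h-1}$ between simulated
instructions, and a zero test can complete legally iff $c[h-1]=0$. This gives the
equivalence.

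In the main program, all cells below $h-1$ are $0$. While the innermost pending
call is one made at index $i$, the current index is $i$ or $i-1$. The cells below
$i-1$ have then been touched only inside completed calls, which restored them to
$0$. Thus at any access at index $j$, all cells below $j-1$ are $0$. After the
separation of parities, cell $j-1$ of the accessed array is never used. So
$\mathcal{A}$ is stack-like. \qed
\end{proof}

\subsection{From array programs to servable words}

We now encode array operations as words over \emph{offers} and \emph{requests}.
Let $n\ge1$. An offer is a pair $(\sigma,j)$, where $0\le j<n$ and $\sigma$ comes
from a finite set independent of $n$. Each array $z$ has its own symbols
$\sigma$ and its own request $\#_z$. It uses one of two codes for an address $a$.
\begin{itemize}
\item The \emph{short code}, for $0\le a<n$, is $\putw_z(a)=(z,a)$ and
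$\getw_z(a)=(\bar z,a)$.
\item The \emph{long code} is for $0\le a<2^n$. If $a$ has binary digits
$a_0\cdots a_{n-1}$, most significant first, then
\begin{align*}
\putw_z(a)&=(z_{a_0},0)\,(z_{a_1},1)\cdots(z_{a_{n-1}},n-1),\\
\getw_z(a)&=(\bar z_{a_{n-1}},n-1)\cdots(\bar z_{a_1},1)\,(\bar z_{a_0},0).
\end{align*}
\end{itemize}
An increment of $z[a]$ is coded by $\putw_z(a)$, and a decrement by
$\getw_z(a)\,\#_z$. Let $W_z$ be the set of all words $\putw_z(a)\,\getw_z(a)$.

\begin{definition}
A word is \emph{servable} if each occurrence of a request $\#_z$ can be assigned
a subsequence of earlier positions that spells a word of $W_z$, so that no
position is assigned twice.
\end{definition}

Prefixes of servable words are servable. A word is servable iff its projection on
the letters of each array is.

A \emph{supply} for a sequence of operations on $z$ assigns to each decrement of
a cell $z[a]$ a subsequence $\putw_z(a)$ of the concatenated codes of the earlier
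increments, using no position twice.

\begin{lemma}\label{lem:supply}
The code of a sequence of operations on $z$ is servable iff the sequence has a
supply. Every legal sequence has a supply. For the short code, every sequence
with a supply is legal.
\end{lemma}

\begin{proof}
All words $\getw_z(a)$ have the same length $\ell$. Exactly $k\ell$ barred offers
precede the $k$-th request, and the first $k$ requests need all of them. By
induction on $k$, the $k$-th request is assigned exactly the barred offers of the
$k$-th decrement. These determine the address, so its unbarred offers spell
$\putw_z(a)$ for the address $a$ of that decrement. They form a supply.
Conversely, a supply together with these barred offers serves all requests.

A sequence is legal iff its decrements can be matched injectively to earlier
increments of the same cell. Such a matching is a supply, and for the short code
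every supply is such a matching. \qed
\end{proof}

The last statement fails for the long code. After increments of $z[00]$ and
$z[11]$, a decrement of $z[01]$ can take one offer from each. The next lemma,
which is the key to the lower bound, shows that stack order excludes this.

\begin{lemma}\label{lem:stack}
Let $o_1\cdots o_t$ be operations on an array $z$ with the long code. Suppose
that
\begin{enumerate}
\item $o_1\cdots o_{t-1}$ is legal and $o_t$ makes a cell negative, and
\item just before each $o_k$, all cells with an address smaller than that of
$o_k$ are $0$.
\end{enumerate}
Then $o_1\cdots o_t$ has no supply.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=1$ the words $\putw_z(a)$ are distinct single
offers, and the cell of $o_t$ has more decrements than increments.

Let $n>1$ and suppose there is a supply. Call a cell or an operation \emph{low}
if the first digit of its address is $0$, and \emph{high} otherwise. A
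\emph{block} is a maximal sequence of consecutive low operations. By (2), all low
cells are $0$ at every high operation. They are therefore $0$ at the start of
every block.

Fix a block. Before it there are equally many low increments and low decrements.
Each low decrement needs an offer $(z_0,0)$. Each low increment contains one such
offer, and high increments contain none. So all offers $(z_0,0)$ before the block
are assigned to decrements before the block. A decrement in the block must then
take its first offer inside the block, and its other offers come later still.
Hence
\begin{equation}\label{eq:block}
\text{every low decrement takes all its offers from its own block.}
\end{equation}

If $o_t$ is low, keep only the last block. It starts with all low cells at $0$,
and it has a supply by \eqref{eq:block}.

If $o_t$ is high, every block is followed by a high operation. So every block has
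equally many increments and decrements, and by \eqref{eq:block} its decrements
use up all the offers of its increments. High decrements are thus supplied by
high increments alone. Keep only the high operations.

In both cases the operations kept satisfy both hypotheses, have a supply, and
share their first digit. Deleting this digit contradicts the lemma for $n-1$.
\qed
\end{proof}

An \emph{emitter} is an indexed automaton with two further kinds of instruction.
One outputs a request. The other outputs $(\sigma,j)$, where $j$ is the current
index.

\begin{lemma}\label{lem:emit}
There are emitters $\mathcal{E}_1$ and $\mathcal{E}_2$, depending only on
$\mathcal{C}$, with the following property for every even $n\ge2$. With modulus
$n$, the emitter $\mathcal{E}_1$ (resp.\ $\mathcal{E}_2$) has an accepting path
that reads $x$ and has a servable output iff $\mathcal{A}$, with modulus $h=n$
(resp.\ $h=2^n$), has a legal accepting path that reads $x$. Moreover,
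$\mathcal{E}_1$ uses only short codes.
\end{lemma}

\begin{proof}
To obtain $\mathcal{E}_1$, replace each array operation of $\mathcal{A}$ by the
output of its short code, and apply Lemma~\ref{lem:supply}.

The emitter $\mathcal{E}_2$ stores the $n$ digits of the index $i$ of
$\mathcal{A}$ in two new arrays $e_0,e_1$, on which it operates by outputting
short codes. The cell $e_b[j]$ is $1$ if digit $j$ of $i$ is $b$, and $0$
otherwise. It begins by incrementing $e_0[j]$ for every $j$. To read digit $j$
and replace it by $b'$, it guesses $b$, decrements $e_b[j]$ and increments
$e_{b'}[j]$. If the output is servable, these operations are legal by
Lemma~\ref{lem:supply}, so every guess is correct.

Thus $\mathcal{E}_2$ has a tape of $n$ bits, whose ends it detects by testing its
own index. By sweeping the tape, a finite control independent of $n$ can add or
subtract $1$ modulo $2^n$, test whether $i=0$, and output the long code of an
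operation on $z[i]$. We replace each instruction of $\mathcal{A}$ by the
corresponding sweep, starting and ending at index $0$.

A legal accepting path of $\mathcal{A}$ gives a servable output by
Lemma~\ref{lem:supply}. Conversely, an accepting path of $\mathcal{E}_2$ with a
servable output simulates an accepting path of $\mathcal{A}$. Suppose the latter
is illegal. Take its shortest illegal prefix, and keep the operations on the
array that becomes negative. Since $\mathcal{A}$ is stack-like, they satisfy the
hypotheses of Lemma~\ref{lem:stack}. But their code is servable, so they have a
supply, a contradiction. \qed
\end{proof}

\subsection{From servable words to L-DPNs}

\noindent
\textbf{Sending messages with three locks.}
Let $\mathbb{L}=\mathbb{Z}/3\mathbb{Z}$. An instance that holds only $l$ makes
the \emph{move} $+$ by $\acq(l+1);\rel(l)$, and the move $-$ by
$\acq(l-1);\rel(l)$. A \emph{message} is a sequence $\mu=d_1\cdots d_\ell$ of
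positive integers, $\ell\ge1$. Its sequence of moves is
\[
\mathit{mv}(\mu)={+}^3\,{-}^{3d_1}\,{+}^3\,{-}^{3d_2}\cdots{+}^3\,{-}^{3d_\ell}\,{+}^3 ,
\]
which ends at the lock where it began. To \emph{send} $\mu$, the holder of lock
$0$ performs $\mathit{mv}(\mu)$. To \emph{receive} $\mu$, an idle instance
performs $\acq(1)$, then $\mathit{mv}(\mu)$, then $\rel(1)$.

\begin{lemma}\label{lem:locks}
\emph{(a)} A send and a receive of the same message can be executed together if
all other instances are idle.

\noindent\emph{(b)} Consider an execution in which one instance, the
\emph{leader}, acquires lock $0$ before any other instance exists, and afterwards
uses locks only in complete sends. Suppose that the other instances use locks
only in complete receives, and that all messages have the same length $\ell$.
Then one can choose a time interval inside each receive, so that these intervals
are pairwise disjoint and each contains all the moves $-$ of a send of the same
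message.
\end{lemma}

\begin{proof}
Suppose that the sender holds only $y$ and a receiver holds only $y'$. Let
$g=(y-y')\bmod 3$. A move of either must go to the third lock. So:
\begin{itemize}
\item if $g=1$, the only possible moves are $+$ by the sender and $-$ by the
receiver, and both lead to $g=2$;
\item if $g=2$, the only possible moves are $-$ by the sender and $+$ by the
receiver, and both lead to $g=1$.
\end{itemize}

(a) After $\acq(1)$ we have $g=2$. Let the receiver make each move $+$ just
before the sender, and each move $-$ just after the sender.

(b) For each receive, take the interval from the first to the last moment at
which the receiver holds two locks. At such a moment the leader holds the third
lock, so all other instances are idle. If two intervals met, an endpoint of one
would lie in the other, which is therefore impossible.

Fix a receive. Its moves cannot overlap those of the leader, as this would need
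four locks. Between two consecutive moves of the receiver, the moves of the
leader alternate in sign, by the list above. Call a maximal factor of equal moves
a \emph{streak}. The length of every streak of the leader is a positive multiple
of $3$. So the leader makes at most two moves between consecutive moves of the
receiver, and the list leaves only the following possibilities.
\begin{center}
\begin{tabular}{l|c|c|c|c}
consecutive moves of the receiver\; & $\;{+}{+}\;$ & $\;{-}{-}\;$ & ${+}{-}$ & ${-}{+}$\\ \hline
moves of the leader between them & $+$ & $-$ & \;none or ${+}{-}$\; & \;none or ${-}{+}$\;
\end{tabular}
\end{center}
Let $R_0,\dots,R_{2\ell}$ be the streaks of the receiver. By the table, the moves
of the leader in the interval are $R'_0\cdots R'_{2\ell}$, where $R'_k$ has the
sign of $R_k$ and its length differs from that of $R_k$ by at most $1$. For
$0<k<2\ell$, the factor $R'_k$ is a whole streak of the leader. Both lengths are
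then multiples of $3$, so $R'_k=R_k$.

Negative streaks of different sends are separated by at least six moves $+$.
Hence the $\ell$ negative streaks $R'_1,R'_3,\dots,R'_{2\ell-1}$ belong to one
send. That send has exactly $\ell$ negative streaks, so its message is the one
received. \qed
\end{proof}

\noindent
\textbf{The leader.}
Let $n=2^m$ with $m\ge1$, and let $\mathcal{E}$ be $\mathcal{E}_1$ or
$\mathcal{E}_2$. Number the symbols $\sigma$ from $1$. We identify the offer
$(\sigma,j)$ with a message of length $m+1$: the number of $\sigma$, followed by
the $m$ bits of $j$, each increased by $1$.

Reverse the transitions of $\mathcal{E}$, exchange its initial and final states,
and exchange $\op{next}$ and $\op{prev}$. This mirrors the input and the output
of every accepting path. The process $\mathcal{P}_1$ acquires lock $0$ and runs
the reversed emitter on the mirror image of $x$. It sends each offer, and for
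each request $\#_z$ it spawns a worker for $z$. In the final state, after testing
that the index is $0$, it may enter a $\tau$-loop labelled $\done$. The initial
configuration $\G$ consists of one leader.

\medskip\noindent
\textbf{The workers.}
The process $\mathcal{P}_2$ has an entry point for each array $z$. Each worker
has its own index modulo $n$, initially $0$. We write $\op{receive}\;\sigma$ for
receiving $(\sigma,j)$ at the current index $j$. If $z$ has the short code, the
worker runs
\[
\textbf{loop}\ \{\op{next}\};\ \op{receive}\;\bar z;\ \op{receive}\;z .
\]
If $z$ has the long code, it calls the following procedure, which keeps $b$ in
its stack symbol.
\begin{tabbing}
\qquad\=$\op{Work}$: \=choose $b\in\{0,1\}$; $\op{receive}\;\bar z_b$; $\op{next}$;\\
\>\>\textbf{if} the index is not $0$ \textbf{then} call $\op{Work}$;\\
\>\>$\op{prev}$; $\op{receive}\;z_b$; return
\end{tabbing}
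In both cases it then enters a $\tau$-loop labelled $\done$. The sequences of
messages that lead a worker for $z$ to $\done$ are exactly the mirror images of
the words of $W_z$. All calls and returns are made with no lock held, so the
network is contextual. For $\mathcal{E}_1$ it is call-free.

\begin{lemma}\label{lem:net}
There is a global run in which every instance reaches $\done$ iff $\mathcal{E}$
has an accepting path that reads $x$ and has a servable output.
\end{lemma}

\begin{proof}
In such a run, the sends and spawns of the leader spell the mirror image of the
output $w$ of an accepting path. Lemma~\ref{lem:locks}(b) maps each receive to a
send of the same message. As the intervals are disjoint, the map is injective and
preserves the order of the receives of each worker. Spawns occur between sends,
so the sends assigned to a worker follow its creation. Read backwards, this says
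that $w$ is servable.

Conversely, let $w$ be servable, and let the leader produce its mirror image. Run
each assigned offer together with the next receive of the corresponding worker,
by Lemma~\ref{lem:locks}(a). The leader sends the unassigned offers alone.
Workers are idle between receives, so they block nobody. All the finitely many
instances reach $\done$, and then take turns forever. \qed
\end{proof}

It remains to implement the indices and the input. We do so in two ways.

\medskip\noindent
\textbf{Encoding the index in control locations.}
Store the index, and the number of input bits read so far, in the control
location. The network has size polynomial in $2^m$ and $|x|$. The formula is
fixed: $f_1=f_2=F^g\done$.

\medskip\noindent
\textbf{Encoding the index in the formula.}
Here the network depends on neither $m$ nor $x$. Insert an instruction
$\op{end}$ before each $\done$ loop. Implement each index operation, test, read,
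send, receive and $\op{end}$ as a \emph{record}. The record of an instruction
$\iota$ first visits a location labelled $\iota$. It then guesses any number of
bits. For each bit it visits a location labelled $\mathit{bit}$, and also
labelled $\mathit{one}$ if the bit is $1$. The bits are the claimed value of the
index before $\iota$. A send or receive uses the same bits in its message, making
the moves for each bit when it is guessed.

Let $\mathit{mark}$ label exactly the locations just described, each visit to
which lasts one step. Entry locations are unmarked. Put
\[
N\psi=X^g\bigl(\neg\mathit{mark}\;U^g\,(\mathit{mark}\wedge\psi)\bigr).
\]
For each $\iota\ne\op{end}$, let $R_\iota(\vec y;\vec y\,')$ say that the $m$-bit
index $\vec y$ passes the test of $\iota$, if any, and that $\vec y\,'$ is the
index after $\iota$. This is a Boolean formula of size $O(m^2)$. The formulas
$f_1$ and $f_2$ both have the following conjuncts:
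\begin{itemize}
\item $(\alpha_1)$ $F^g\done$;
\item $(\alpha_2)$ $G^g\bigl(\iota\rightarrow\bigwedge_{k=1}^{m}N^k\mathit{bit}
\wedge\neg N^{m+1}\mathit{bit}\bigr)$, for every $\iota$;
\item $(\alpha_3)$ $\bigwedge_{k=2}^{m+1}\neg N^k\mathit{one}$;
\item $(\alpha_4)$ $G^g\bigl(\iota\rightarrow
R_\iota(N^1\mathit{one},\dots,N^m\mathit{one};\,
N^{m+2}\mathit{one},\dots,N^{2m+1}\mathit{one})\bigr)$, for every
$\iota\neq\op{end}$.
\end{itemize}
By $(\alpha_2)$ every record has $m$ bits, so every message has length $m+1$. By
$(\alpha_3)$ and $(\alpha_4)$ the claimed indices are correct and all tests are
passed.

Let $N'$ be defined like $N$, with $\op{read}_0\vee\op{read}_1$ in place of
$\mathit{mark}$, and let $b_1\cdots b_{|x|}$ be the mirror image of $x$. The
formula $f_1$ has one more conjunct:
\begin{itemize}
\item $(\alpha_5)$ $\bigwedge_{k=1}^{|x|}(N')^k\op{read}_{b_k}\wedge
\neg(N')^{|x|+1}\mathit{true}$.
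\end{itemize}
Up to $\tau$-steps, the local runs that satisfy these formulas are exactly the
runs of the leader and the workers that reach $\done$. The formulas are in LTL
and have size polynomial in $m$ and $|x|$. Calls and returns are made with no
lock held, whatever bits are guessed.

\begin{theorem}\label{thm:lower}
Consider L-DPNs with two processes and three locks, in which no lock is held at a
call or a return. Single-indexed LTL model checking is
\begin{enumerate}
\item 3EXPSPACE-hard for one fixed such network, and
\item 2EXPSPACE-hard for the fixed formula with $f_1=f_2=F^g\done$.
\end{enumerate}
For call-free networks, the same statements hold with 2EXPSPACE and EXPSPACE,
respectively.
\end{theorem}

\begin{proof}
Let $X$ be complete for $e$EXPSPACE, and take $\mathcal{C}$ from
Proposition~\ref{prop:cm}. There is a polynomial $q\ge2$ such that, whenever
$h\ge\exp_{e-1}(q(|x|))$, we have $x\in X$ iff $\mathcal{C}$ accepts $x$ with
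counters bounded by $B_{h-1}$. Write $q$ for $q(|x|)$ and choose the parameters
as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|l|c|c}
\;$e$\; & \;emitter\; & \;index encoded in\; & $m$ & $h$\\ \hline
3 & $\mathcal{E}_2$ & \;the formula & $q$ & \;$2^{2^m}$\\
2 & $\mathcal{E}_2$ & \;control locations\; & \;$\lceil\log_2 q\rceil$\; & \;$2^{2^m}$\\
2 & $\mathcal{E}_1$ & \;the formula & $q$ & $2^m$\\
1 & $\mathcal{E}_1$ & \;control locations & $\lceil\log_2 q\rceil$ & $2^m$
\end{tabular}
\end{center}
In each row $h\ge\exp_{e-1}(q)$, and the network and the formula are computable
in polynomial time. By Lemmas~\ref{lem:lipton}, \ref{lem:emit} and~\ref{lem:net},
$\G$ satisfies $f$ iff $x\in X$. \qed
\end{proof}

In the second row, $\G$ satisfies $f$ iff a configuration with all instances at
$\done$ is reachable. These configurations form a regular set. This gives a lower
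bound for the problem shown decidable in \cite{LMSW13}.

\begin{corollary}
Regular reachability for contextual L-DPNs is 2EXPSPACE-hard, already with three
locks.
\end{corollary}

The theorem also limits the method used for nested locks in \cite{NT17,ST16}.

\begin{corollary}
No algorithm running in doubly exponential time transforms every contextual L-DPN
with three locks, initial configuration and single-indexed LTL formula into an
equivalent model-checking instance with no locks and the same formula.
\end{corollary}

\begin{proof}
Without locks, the problem is decidable in time polynomial in the network and
exponential in the formula \cite{LMOG24}. Such an algorithm would therefore give
3EXPSPACE $\subseteq$ 2EXPTIME, contrary to the space hierarchy theorem. \qed
\end{proof}

\section{Single-indexed CARET model-checking for contextual L-DPNs}

We now show that the four bounds of Theorem~\ref{thm:lower} are optimal, even
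when the set of locks is part of the input. We often use the following fact:
deleting an instance and its descendants from an execution leaves an execution.

\subsection{B\"uchi L-DPNs}

\begin{definition}
A \emph{B\"uchi L-DPN} is an L-DPN with a set $F$ of control locations. A global
run is \emph{accepting} if every instance takes infinitely many steps into $F$.
\end{definition}

We use the tableau construction of \cite{AEM04}, in the form given in
\cite[Section~5.2]{NT17}. It annotates the control locations and return addresses
of $\mathcal{P}_i$, at the price of a factor $2^{O(|f_i|)}$ in size. A local run
satisfies $f_i$ iff it has an accepting annotation that begins with one of the
designated initial annotations. A spawn rule chooses an initial annotation for
the new instance. The only added steps are internal ones after returns, which we
label $\tau$. All other rules keep their lock actions and tags. This yields:

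\begin{proposition}[\cite{AEM04,NT17}]\label{prop:product}
From $\M$ and $f$ one can compute, in time $|\M|^{O(1)}2^{O(|f|)}$, a B\"uchi
L-DPN $\BM$ such that $\G$ satisfies $f$ iff $\BM$ has an accepting run from
$\G$, for some choice of initial annotations. If $\M$ is contextual or call-free,
so is $\BM$.
\end{proposition}

\subsection{From contextual to call-free B\"uchi L-DPNs}

The next lemma adapts the depth bound of \cite{LMSW13} to infinite runs.

\begin{lemma}\label{lem:depth}
From a contextual B\"uchi L-DPN and an initial configuration one can compute, in
exponential time, a call-free B\"uchi L-DPN and an initial configuration, such
that one has an accepting run iff the other does.
\end{lemma}

\begin{proof}
The \emph{type} of an invocation consists of the heads before and after it, and a
bit telling whether one of its steps enters $F$. The number $D$ of types is
polynomial.

Take an accepting run. Suppose that an invocation $I$ strictly contains an
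invocation $I'$ of the same type, and let $L\subseteq L'$ be the lock sets at
their starts. Delete the steps of $I$ outside $I'$, together with the instances
they spawn and the descendants of those. Leave all other steps at their original
times.

The lock set contains $L'$ throughout $I'$, so $I'$ neither acquires nor releases
a lock of $L'$. It can therefore start from $L$. It then holds
$(H\setminus L')\cup L$ where it held $H$, and it ends with $L$. At the times of
the deleted steps the instance holds $L$. So at every time it holds a subset of
what it held before. Since the types agree, the result is an execution, and $I'$
enters $F$ iff $I$ did.

Each outermost invocation is finite. After finitely many such deletions, it
contains no two nested invocations of the same type. Do this for all outermost
invocations of all instances. Every remaining instance still enters $F$
infinitely often. We obtain an accepting run in which invocations are nested to
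depth at most $D$.

The call-free network stores a control location and a stack of height at most
$D+1$ in its own control location, and simulates the rules on them. At a call it
may also discard everything below the new top symbol. Each of its accepting runs
lifts to an accepting run of the original network. Conversely, it simulates the
run constructed above by discarding exactly at the calls that never return. \qed
\end{proof}

\subsection{From call-free B\"uchi L-DPNs to coverability}

Fix a call-free B\"uchi L-DPN. We absorb the single stack symbol into the control
location, and let $Q$ be the set of all locations.

A \emph{team} is a tuple of $r\ge0$ busy local configurations with pairwise
disjoint lock sets. Thus $r\le|\mathbb{L}|$. A \emph{team step} is a step of one
member that leads from a team to a team, labelled with the member and the rule.

\begin{definition}
A \emph{certificate} $(V,E,S)$ consists of a set $S\subseteq Q$ and a strongly
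connected graph, with a nonempty set $V$ of teams as vertices and a set $E$ of
team steps as edges, such that:
\begin{itemize}
\item $(\beta_1)$ each member has a step in $E$ that enters $F$;
\item $(\beta_2)$ steps in $E$ spawn only at locations of $S$;
\item $(\beta_3)$ for each $s\in S$ there is a finite execution from some team of
$V$ together with one idle instance at $s$, in which only these instances move.
The team uses only steps of $E$. The extra instance spawns only at locations of
$S$, takes a step into $F$, and ends idle in $S$.
\end{itemize}
A global configuration is \emph{good} for the certificate if its busy instances,
in some order, form a team of $V$, and its idle instances are all in $S$.
\end{definition}

For $r=0$, the graph has one vertex and no edge.

\begin{lemma}\label{lem:cert}
There is an accepting run from $\G$ iff, for some certificate and some finite
multiset $\G'$ of idle instances, a good configuration is reachable from
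$\G+\G'$.
\end{lemma}

\begin{proof}
Suppose that a good configuration is reached. Put its idle instances in a queue,
and repeat the following round. The team first traverses all edges of $E$. If the
queue is nonempty, let $s$ be the location of its first instance. The team walks
to the vertex given by $(\beta_3)$ for $s$, and that execution is performed. The
served instance and all newly spawned ones join the end of the queue.

Every round is finite and ends in a good configuration. Team members enter $F$ in
every round, and every other instance is served infinitely often. So the run is
accepting. Deleting $\G'$ and its descendants leaves an accepting run from $\G$.

Conversely, take an accepting run from $\G$. Call an instance \emph{permanent} if
it is busy from some time on. There are at most $|\mathbb{L}|$ of them. Choose a
time $T$ from which they all exist, stay busy, and take only team steps that
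occur infinitely often. The teams and team steps seen from $T$ on form a strongly
connected graph $(V,E)$. Let $S$ be the set of locations at which some instance
is idle at some time $\ge T$.

Condition $(\beta_1)$ holds because the run is accepting, and $(\beta_2)$ because
new instances are idle. For $(\beta_3)$, take an instance that is idle at $s$ at
a time $\ge T$. It is not permanent, so it later enters $F$ and is afterwards
idle again. In this part of the run, keep only its steps and those of the team.

Finally, we reach a good configuration with $\G'$ empty. Follow the run until
$T$. After $T$, keep only the steps of the team and, for each other instance that
is busy at $T$, its steps until it first becomes idle. Stop when all of the
latter are idle. \qed
\end{proof}

The extra instances $\G'$ turn a reachability question into a coverability
question. A \emph{VASS} is a finite automaton whose transitions add integer
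vectors to $d$ counters, which must stay nonnegative. A run \emph{covers} a
target configuration if it ends in the same state with counters at least as
large.

\begin{theorem}[\cite{Rac78}, see also \cite{KMSSW23}]\label{thm:rackoff}
Let a VASS with $d$ counters, an initial configuration and a target have total
size $N$ in unary. If the target can be covered, then it is covered by a run of
length at most $N^{2^{O(d\log d)}}$.
\end{theorem}

\begin{lemma}\label{lem:callfree}
Whether a call-free B\"uchi L-DPN has an accepting run from $\G$ is decidable in
exponential space.
\end{lemma}

\begin{proof}
There are exponentially many teams. Guess a certificate and check it by graph
searches, in exponential time.

Build a VASS whose state is the set of busy local configurations, with one
counter for the idle instances at each location. Each step of the network becomes
two consecutive transitions. The first removes the moving instance if it is idle,
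and the second adds the resulting idle instances. This VASS has $|Q|$ counters
and exponential size.

Reverse its transitions and negate their vectors. Add an initial state that
starts with all counters $0$, increments the counters of $S$ at will, and then
goes to the state of any team in $V$. The target has no busy instance, and its
counters are given by $\G$. It can be covered iff a good configuration is
reachable from some $\G+\G'$.

By Theorem~\ref{thm:rackoff}, runs of doubly exponential length suffice, and
their configurations fit in exponential space. We conclude by
Lemma~\ref{lem:cert} and Savitch's theorem. \qed
\end{proof}

\begin{theorem}
Single-indexed CARET model checking is 3EXPSPACE-complete for contextual L-DPNs,
and 2EXPSPACE-complete for call-free L-DPNs. For every fixed formula, these
problems are in 2EXPSPACE and EXPSPACE, respectively, and they are complete for
these classes when $f_1=f_2=F^g\done$. All four lower bounds hold with three
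locks.
\end{theorem}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}. For the upper bounds, apply
Proposition~\ref{prop:product}, Lemma~\ref{lem:depth} and
Lemma~\ref{lem:callfree}, trying all initial annotations of $\G$ in turn. Each of
the three steps costs one exponential. The first is polynomial for a fixed
formula, and the second is not needed for call-free networks. \qed
\end{proof}

\end{document}
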